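\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\PiL}{\Pi_{\mathrm{Lip}}}

\title{Kernel-Based Q-learning for Mean-Field Controls:\\
Convergence by Doubling the Variables}
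\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperative multi-agent reinforcement learning (MARL) with many identical agents can be
approximated by mean-field control (MFC). Gu, Guo, Wei and Xu proved that their kernel-based
Q-learning algorithm, MFC-K-Q, converges linearly to a function within an explicit distance
of the optimal Q function of the MFC problem. This paper gives a short, self-contained proof
of their theorem. The learned and the optimal Q functions are compared at two different
points, with a penalty for the distance between the points, and three inequalities bound the
resulting gap. No intermediate control problem, optimal policy, or continuity of the optimal
Q function is needed. The proof lowers one constant and also gives an $\mathcal{O}(\epsilon)$
error on an $\epsilon$-net without any regularity of the kernel. The same argument recovers
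the $\mathcal{O}(1/\sqrt N)$ approximation of MARL with $N$ agents.
\end{abstract}

\section{Introduction}
The joint state-action space of a team of $N$ learning agents grows exponentially with $N$.
When the agents are identical, mean-field control (MFC) replaces the team by its state
distribution. The new problem is deterministic and does not involve $N$, but its states and
actions form a continuum. Gu, Guo, Wei and Xu \cite{GGWX} learn its Q function by kernel
regression on an $\epsilon$-net. Their main result, the Convergence theorem of
\cite[Section 5.1]{GGWX}, says that this algorithm converges linearly and bounds the error of
its limit.

Their proof treats the discretization of actions, the kernel regression and the sampling one
at a time. It uses five Bellman operators, the continuity of the optimal Q function, the
existence of a stationary optimal policy, and the Lipschitz continuity of the Q function of
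an auxiliary control problem.

Another approach, and the shortest earlier one that we know, is the classical residual
method. One first proves that the optimal value function is Lipschitz, by induction along
trajectories or along value iteration \cite{Hinderer}. One then inserts that function into the
approximate Bellman equation, bounds the residual, and divides by $1-\gamma$
\cite{Whitt,Gordon}. Shah and Xie \cite[Lemmas 1 and 5]{SX} argue in this way for
nearest-neighbor Q-learning. Later work on discretized MFC also establishes regularity first
and estimates the error afterwards; see \cite[Lemma 4 and Proposition 3]{BBK} and
\cite[Proposition 2.4 and Lemma 4.10]{LNP}. These papers concern other schemes, and we know of
no later proof of the theorem of \cite{GGWX} itself.

\paragraph{Our work}
This paper removes both the decomposition and the regularity theorem. Let $F$ be the learned
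Q function and $Q$ the optimal one. In place of $\|F-Q\|_\infty$ we estimate the larger number
\[
A=\sup_{c,c'}\big\{|F(c)-Q(c')|-L\,d(c,c')\big\},
\]
where $d$ is the distance between state-action pairs and $L$ is an explicit constant. Each of
the three approximations in the algorithm moves a point by at most $\epsilon$, and the penalty
prices such a move at $L\epsilon$. One pass through the Bellman equations therefore gives
$A\le\gamma A+(2+\gamma)L\epsilon$. All that is used about $Q$ is that it is bounded and
satisfies its Bellman equation. Table~\ref{tab} compares the three proofs.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Proof & Intermediate fixed points & Regularity proved first & Optimal policy\\
\midrule
This paper & none & none & not used\\
Residual method & none & for $Q$ & not used\\
\cite{GGWX} & three & for $Q$ and an auxiliary $Q$ & used\\
\bottomrule
\end{tabular}
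\caption{Comparison of proofs}\label{tab}
\end{table}

The device is borrowed. It is Kru\v{z}kov's doubling of variables \cite{Kruzkov}, which was
applied to schemes for Hamilton--Jacobi and Bellman equations in \cite{CL,CDI}. Our
contribution is the observation that, with a linear penalty, it reduces the theorem of
\cite{GGWX} to three inequalities.

\paragraph{Organization}
Section~\ref{sec:setup} sets up the MFC problem and Section~\ref{sec:alg} recalls the
algorithm. Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:marl}, which that
proof does not use, applies the same argument to $N$ agents. Section~\ref{sec:disc} contains
further comments. The two lemmas are proved in the Appendix, and no result of \cite{GGWX} is
assumed.

\paragraph{Notation}
For a finite set $\Sc$, we write $|\Sc|$ for its size and $\Pc(\Sc)$ for the probability
vectors on $\Sc$, with the $l_1$ distance. The supremum norm is $\|\cdot\|_\infty$.

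\section{MFC with Learning: Set-up, Assumptions and Bellman Equation}\label{sec:setup}
Fix a finite state space $\Xc$, a finite action space $\Uc$ and a discount factor
$\gamma\in(0,1)$. Suppose that the population has state distribution $\mu$ and action
distribution $\nu$. An agent who plays $u$ in state $x$ then earns $\tilde r(x,\mu,u,\nu)$ and
draws her next state from $P(x,\mu,u,\nu)\in\Pc(\Xc)$.

Let $\Hc$ be the set of maps $h:\Xc\to\Pc(\Uc)$, and let $\Cc=\Pc(\Xc)\times\Hc$. Their metrics
are
\[
d_\Hc(h,h')=\max_{x}\|h(x)-h'(x)\|_1,\qquad
d\big((\mu,h),(\mu',h')\big)=\|\mu-\mu'\|_1+d_\Hc(h,h').
\]
A pair $c=(\mu,h)$ determines the state-action law $m_c(x,u)=\mu(x)h(x)(u)$, whose action
marginal we call $\nu(c)$. The mean reward and the next state distribution are
\begin{equation}\label{eq:agg}
r(c)=\sum_{x,u}m_c(x,u)\,\tilde r(x,\mu,u,\nu(c)),\qquad
\Phi(c)=\sum_{x,u}m_c(x,u)\,P(x,\mu,u,\nu(c)).
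\end{equation}

\begin{Assumption}[Boundedness and continuity of the model]\label{ass:model}
There are constants $\tilde R,L_{\tilde r},L_P>0$ such that $|\tilde r|\le\tilde R$ and, for
all values of the arguments,
\begin{align*}
|\tilde r(x,\mu,u,\nu)-\tilde r(x,\mu',u,\nu')|
 &\le L_{\tilde r}\,(\|\mu-\mu'\|_1+\|\nu-\nu'\|_1),\\
\|P(x,\mu,u,\nu)-P(x,\mu',u,\nu')\|_1&\le L_P\,(\|\mu-\mu'\|_1+\|\nu-\nu'\|_1).
\end{align*}
\end{Assumption}

As in \cite{GGWX}, put $L_r=\tilde R+2L_{\tilde r}$, $L_\Phi=1+2L_P$ and
$V_{\max}=\tilde R/(1-\gamma)$. The following estimates also appear there.

\begin{Lemma}[Continuity of $r$ and $\Phi$]\label{lem:lip}
Under Assumption~\ref{ass:model}, for all $c,c'\in\Cc$,
\[
|r(c)-r(c')|\le L_r\,d(c,c'),\qquad \|\Phi(c)-\Phi(c')\|_1\le L_\Phi\,d(c,c').
\]
\end{Lemma}

A policy is a sequence $\pi=(\pi_t)_{t\ge0}$ of measurable maps $\Pc(\Xc)\to\Hc$. Its value is
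$v^\pi(\mu)=\sum_{t\ge0}\gamma^tr(c_t)$, where $\mu_0=\mu$, $c_t=(\mu_t,\pi_t(\mu_t))$ and
$\mu_{t+1}=\Phi(c_t)$. The optimal value function and Q function are
\[
v(\mu)=\sup_\pi v^\pi(\mu),\qquad Q(\mu,h)=\sup_{\pi:\ \pi_0(\mu)=h}v^\pi(\mu).
\]
Both are bounded by $V_{\max}$. Write $\pi^+=(\pi_{t+1})_{t\ge0}$. Splitting off the first
reward gives $v^\pi(\mu)=r(c_0)+\gamma v^{\pi^+}(\Phi(c_0))$. Since $\pi^+$ can be chosen
freely whatever $\pi_0$ is, we get the Bellman equation
\begin{equation}\label{eq:bellman}
Q(c)=r(c)+\gamma v(\Phi(c)),\qquad v(\mu)=\sup_{h\in\Hc}Q(\mu,h).
\end{equation}

\section{MFC-K-Q Algorithm}\label{sec:alg}
Fix $\epsilon>0$ and a finite set $\Cc_\epsilon=\{c^i=(\mu^i,h^i)\}\subset\Cc$ that comes
within $\epsilon$ of every point of $\Cc$. The set $\Hc_\epsilon=\{h^i\}$ then comes within
$\epsilon$ of every point of $\Hc$. A kernel is a family of weights $K(c^i,c)\ge0$, for
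$c\in\Cc$, with
\begin{equation}\label{eq:kernel}
\sum_iK(c^i,c)=1,\qquad K(c^i,c)=0\ \text{ when } d(c^i,c)>\epsilon.
\end{equation}
It turns a function $q$ on $\Cc_\epsilon$ into the function
$\Gamma_Kq(c)=\sum_iK(c^i,c)q(c^i)$ on $\Cc$.

The algorithm first explores until it has observed $(r(s),\Phi(s))$ at one or more points $s$
within $\epsilon$ of each $c^i$. The average of these observations is
$(\widehat r(c^i),\widehat\Phi(c^i))\in[-\tilde R,\tilde R]\times\Pc(\Xc)$.\footnote{The
pseudocode in \cite{GGWX} has $\mu_t$ in the update of $\widehat\Phi$. We read it as
$\mu_{t+1}$, as the text and the proof there require.} By Lemma~\ref{lem:lip},
\begin{equation}\label{eq:data}
|\widehat r(c^i)-r(c^i)|\le L_r\epsilon,\qquad
\|\widehat\Phi(c^i)-\Phi(c^i)\|_1\le L_\Phi\epsilon.
\end{equation}
The algorithm then iterates $\widehat q_{l+1}=\widehat B_\epsilon\widehat q_l$ from
$\widehat q_0=0$, where
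\[
(\widehat B_\epsilon q)(c^i)=\widehat r(c^i)
+\gamma\max_{h\in\Hc_\epsilon}\Gamma_Kq(\widehat\Phi(c^i),h).
\]

\section{Convergence Analysis of MFC-K-Q}\label{sec:conv}
The bound in \cite{GGWX} is stated in terms of two constants of the kernel. We need them only
to reproduce that bound.

\begin{Assumption}[Regularity of the kernel]\label{ass:kernel}
For each $c$, at most $N_K$ of the weights $K(c^i,c)$ are nonzero. Each function
$K(c^i,\cdot)$ is $L_K$-Lipschitz.
\end{Assumption}

\begin{Theorem}[Convergence]\label{thm:main}
Suppose that Assumption~\ref{ass:model} holds and that $\gamma L_\Phi<1$.
\begin{enumerate}
\item[(i)] The operator $\widehat B_\epsilon$ has a unique fixed point $\widehat Q_\epsilon$.
It satisfies $\|\widehat Q_\epsilon\|_\infty\le V_{\max}$ and
$\|\widehat q_l-\widehat Q_\epsilon\|_\infty\le\gamma^lV_{\max}$.
\item[(ii)] For every kernel,
\[
\|Q-\Gamma_K\widehat Q_\epsilon\|_\infty\le
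\frac{(2+\gamma)L_r}{(1-\gamma L_\Phi)(1-\gamma)}\,\epsilon.
\]
\item[(iii)] If Assumption~\ref{ass:kernel} holds, then also
\[
\|Q-\Gamma_K\widehat Q_\epsilon\|_\infty\le
\frac{L_r+2\gamma N_KL_KV_{\max}L_\Phi}{1-\gamma}\,\epsilon
+\frac{(1+\gamma)L_r}{(1-\gamma L_\Phi)(1-\gamma)}\,\epsilon.
\]
\end{enumerate}
\end{Theorem}

The theorem of \cite{GGWX} consists of (i) and (iii), with the larger factor $2$ in place of
$1+\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Averages and maxima are nonexpansive in the supremum norm, so $\widehat B_\epsilon$ is a
$\gamma$-contraction of $\R^{\Cc_\epsilon}$. Its fixed point satisfies
$\|\widehat Q_\epsilon\|_\infty\le\tilde R+\gamma\|\widehat Q_\epsilon\|_\infty$. This
gives (i).

Write $F=\Gamma_K\widehat Q_\epsilon$ and $w(\mu)=\max_{h\in\Hc_\epsilon}F(\mu,h)$. Let
$L=L_r/(1-\gamma L_\Phi)$, so that $L_r+\gamma LL_\Phi=L$, and define
\[
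A=\sup_{c,c'\in\Cc}\big\{|F(c)-Q(c')|-L\,d(c,c')\big\}.
\]
Then $\|F-Q\|_\infty\le A\le2V_{\max}$.

\emph{Step 1: maximize.}
If $h\in\Hc_\epsilon$ and $h'\in\Hc$ are within $\epsilon$ of each other, then
$|F(\mu,h)-Q(\mu',h')|\le A+L\epsilon+L\|\mu-\mu'\|_1$. Every $h\in\Hc_\epsilon$ belongs to such
a pair, and so does every $h'\in\Hc$. Hence, for all $\mu$ and $\mu'$,
\begin{equation}\label{eq:one}
|w(\mu)-v(\mu')|\le A+L\epsilon+L\|\mu-\mu'\|_1.
\end{equation}

\emph{Step 2: subtract the Bellman equations.}
We have $\widehat Q_\epsilon(c^i)=\widehat r(c^i)+\gamma w(\widehat\Phi(c^i))$. Put
$\eta=L\epsilon$. By \eqref{eq:bellman}, \eqref{eq:one}, \eqref{eq:data} and
Lemma~\ref{lem:lip},
\begin{align}
|\widehat Q_\epsilon(c^i)-Q(c')|
&\le|\widehat r(c^i)-r(c')|+\gamma\,|w(\widehat\Phi(c^i))-v(\Phi(c'))|\notag\\
&\le\gamma(A+L\epsilon)+(L_r+\gamma LL_\Phi)\big(\epsilon+d(c^i,c')\big)\notag\\
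&=\gamma(A+L\epsilon)+\eta+L\,d(c^i,c').\label{eq:two}
\end{align}

\emph{Step 3: average.}
Multiply \eqref{eq:two} by $K(c^i,c)$ and sum over $i$. By \eqref{eq:kernel}, every index with
nonzero weight has $d(c^i,c')\le\epsilon+d(c,c')$. Therefore
\[
|F(c)-Q(c')|\le\gamma(A+L\epsilon)+\eta+L\epsilon+L\,d(c,c').
\]
This says that $A\le\gamma A+\eta+(1+\gamma)L\epsilon$. Since $A$ is finite,
\begin{equation}\label{eq:three}
\|F-Q\|_\infty\le A\le\frac{\eta+(1+\gamma)L\epsilon}{1-\gamma},
\end{equation}
which is (ii).

For (iii), only the sampling cost $\eta$ changes. At most $2N_K$ indices contribute to
$F(c)-F(c')$, each by at most $L_KV_{\max}d(c,c')$. So $F$, and hence $w$, is
$2N_KL_KV_{\max}$-Lipschitz. By \eqref{eq:data}, replacing $\widehat r$ and $\widehat\Phi$ by
$r$ and $\Phi$ in the first line of \eqref{eq:two} costs at most
\[
\eta=(L_r+2\gamma N_KL_KV_{\max}L_\Phi)\,\epsilon.
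\]
What remains is at most $\gamma(A+L\epsilon)+L\,d(c^i,c')$, by \eqref{eq:one} and
Lemma~\ref{lem:lip}. Thus the bound \eqref{eq:two} holds with this $\eta$, and
\eqref{eq:three} becomes (iii).
\end{proof}

\begin{Remark}[Controllability]
The theorem holds for any data satisfying the description in Section~\ref{sec:alg}. In
\cite{GGWX} it is also assumed that any $\mu$ can be steered to within $\epsilon$ of any $\mu'$
by fewer than $M_\epsilon$ actions from $\Hc_\epsilon$. This serves only to make exploration
stop. Suppose that at each step every action in $\Hc_\epsilon$ has conditional probability at
least $\rho>0$. Steering towards $\mu^i$ and then playing $h^i$ yields a sample for $c^i$, so
each block of $M_\epsilon$ steps yields one with conditional probability at least
$\rho^{M_\epsilon}$. The probability that exploration outlasts $k$ blocks is thus at most
$|\Cc_\epsilon|(1-\rho^{M_\epsilon})^k$.
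\end{Remark}

\section{Mean-field Approximation to Cooperative MARL}\label{sec:marl}
We now obtain the results of \cite[Section 6]{GGWX} in the same way.

\subsection{Value Function Approximation}
Let $\bx=(x^1,\dots,x^N)$ be the states of $N$ agents and $\mu_\bx$ their empirical
distribution. If they play actions $\bu=(u^1,\dots,u^N)$ with empirical distribution $\nu^N$,
the team earns
\[
r^N=\frac1N\sum_{j=1}^N\tilde r(x^j,\mu_\bx,u^j,\nu^N).
\]
The agents then move independently to states $y^j\sim P(x^j,\mu_\bx,u^j,\nu^N)$. Under a policy
$\pi$, the actions at time $t$ are drawn independently, with $u^j\sim\pi_t(\mu_\bx)(x^j)$. The
expected discounted reward $u_N^\pi(\bx)$ is bounded by $V_{\max}$, and the Markov property
gives $u_N^\pi(\bx)=\E[r^N+\gamma u_N^{\pi^+}(\by)]$.

\begin{Lemma}[One step with $N$ agents]\label{lem:step}
Suppose that Assumption~\ref{ass:model} holds. Fix $\bx$ and $c\in\Cc$. Let the actions be
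independent, and let the laws of the pairs $(x^j,u^j)$ have average $m_c$. Then
\[
|\E r^N-r(c)|\le\delta_r:=\frac{L_{\tilde r}\sqrt{|\Uc|}}{\sqrt N},\qquad
\E\|\mu_\by-\Phi(c)\|_1\le\delta_\Phi:=\frac{\sqrt{|\Xc|}+L_P\sqrt{|\Uc|}}{\sqrt N}.
\]
\end{Lemma}

Following \cite{GGWX}, we work with the class $\PiL$ of policies whose maps $\pi_t$ are all
$L_\Pi$-Lipschitz from $\Pc(\Xc)$ to $\Hc$.

\begin{Theorem}[Approximation]\label{thm:N}
Suppose that Assumption~\ref{ass:model} holds and that $\gamma L_\Phi(1+L_\Pi)<1$. Put
\[
L'=\frac{L_r(1+L_\Pi)}{1-\gamma L_\Phi(1+L_\Pi)},\qquad
\Delta_N=\frac{\delta_r+\gamma L'\delta_\Phi}{1-\gamma}
=\mathcal{O}\bigg(\frac{\sqrt{|\Xc|}+\sqrt{|\Uc|}}{\sqrt N}\bigg).
\]
Then, for all $\pi\in\PiL$, $\bx\in\Xc^N$ and $\mu\in\Pc(\Xc)$,
\begin{equation}\label{eq:N}
|u_N^\pi(\bx)-v^\pi(\mu)|\le\Delta_N+L'\|\mu_\bx-\mu\|_1.
\end{equation}
\end{Theorem}

The case $\mu=\mu_\bx$ is the Approximation theorem of \cite{GGWX}. Within $\PiL$, it follows
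that the two optimal values differ by at most $\Delta_N$, and that a policy which is
$\epsilon_2$-optimal for MFC is $(\epsilon_2+2\Delta_N)$-optimal for $N$ agents.

\begin{proof}[Proof of Theorem~\ref{thm:N}]
Let $A'\le2V_{\max}$ be the supremum of $|u_N^\pi(\bx)-v^\pi(\mu)|-L'\|\mu_\bx-\mu\|_1$ over all
such $\pi$, $\bx$ and $\mu$. Put $c=(\mu_\bx,\pi_0(\mu_\bx))$ and $c'=(\mu,\pi_0(\mu))$. Since
$\pi^+\in\PiL$, Lemmas~\ref{lem:step} and~\ref{lem:lip} give
\begin{align*}
|u_N^\pi(\bx)-v^\pi(\mu)|
&\le|\E r^N-r(c')|+\gamma\big(A'+L'\,\E\|\mu_\by-\Phi(c')\|_1\big)\\
&\le\gamma A'+\delta_r+\gamma L'\delta_\Phi+(L_r+\gamma L'L_\Phi)\,d(c,c').
\end{align*}
Here $d(c,c')\le(1+L_\Pi)\|\mu_\bx-\mu\|_1$ and $(L_r+\gamma L'L_\Phi)(1+L_\Pi)=L'$. Hence
$A'\le\gamma A'+(1-\gamma)\Delta_N$, that is, $A'\le\Delta_N$.
\end{proof}

\subsection{Q-function Approximation under Learning}
For given initial states and actions, the Q function of the team is
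$Q_N(\bx,\bu)=r^N+\gamma\sup_\pi\E u_N^\pi(\by)$. Let $c\in\Cc$ be any pair for which $m_c$ is
the empirical law of the $(x^j,u^j)$.

\begin{Corollary}[Learning the Q function of the team]
In the setting of Theorem~\ref{thm:N}, suppose, as in \cite{GGWX}, that the MFC problem and the
$N$-agent problem each have an optimal policy in $\PiL$. Then
\[
|Q_N(\bx,\bu)-\Gamma_K\widehat Q_\epsilon(c)|
\le\Delta_N+\|Q-\Gamma_K\widehat Q_\epsilon\|_\infty,
\]
and the last term obeys the bounds of Theorem~\ref{thm:main}.
\end{Corollary}

\begin{proof}
The suprema in $Q_N$ and in $Q(c)=r(c)+\gamma\sup_\pi v^\pi(\Phi(c))$ may be restricted to
$\PiL$. Lemma~\ref{lem:step} applies to the deterministic actions $\bu$. Together with
\eqref{eq:N}, it gives
$|Q_N(\bx,\bu)-Q(c)|\le\delta_r+\gamma(\Delta_N+L'\delta_\Phi)=\Delta_N$.
\end{proof}

\section{Discussions}\label{sec:disc}
\paragraph{Related works on two-point estimates}
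Bisimulation metrics also bound the difference of values at two states, within one Markov
decision process \cite{FPP} or across two \cite{TXY}. Such a metric is defined as a fixed point
on pairs of states, whereas our bound $A+L\,d$ has only one unknown number. For $N$ agents,
Motte and Pham \cite{MP} already compare Bellman operators in place of trajectories. The
variance estimate in Lemma~\ref{lem:step} replaces the sub-Gaussian estimate of \cite{GGWX}, as
in Mondal et al.\ \cite{MAAU}. The coupling in its proof is the usual one from propagation of
chaos \cite{Sznitman}.

\paragraph{Behavior as $\epsilon\to0$}
The bound (iii), like the original one, does not tend to zero with $\epsilon$. Suppose that
$\Cc$ is not a single point. It is then convex with diameter at least $2$, so for
$\epsilon\le2/3$ it contains points $c,c'$ at distance $3\epsilon$. Some $i$ has
$K(c^i,c)\ge1/N_K$, and then $K(c^i,c')=0$ by \eqref{eq:kernel}. Thus $N_KL_K\epsilon\ge1/3$.
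The bound (ii) involves neither constant, and shows that the error is indeed
$\mathcal{O}(\epsilon)$.

\paragraph{Arbitrary discount factors}
The condition $\gamma L_\Phi<1$ can be dropped at the price of a H\"older rate, of the kind
found in \cite{MP}. Choose $\alpha\in(0,1]$ with $\gamma L_\Phi^\alpha<1$, and let
$\epsilon\le4$. In Steps 1--3, replace all distances, $\epsilon$ and $L_\Phi$ by their
$\alpha$-th powers, and replace $L_r$ by $4^{1-\alpha}L_r$. The steps remain valid because
$d\le4$ and $t\mapsto t^\alpha$ is subadditive. They give
\[
\|Q-\Gamma_K\widehat Q_\epsilon\|_\infty\le
\frac{(2+\gamma)\,4^{1-\alpha}L_r}{(1-\gamma L_\Phi^\alpha)(1-\gamma)}\,\epsilon^\alpha.
\]

\appendix
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
For $c=(\mu,h)$ and $c'=(\mu',h')$, taking marginals and using the triangle inequality gives
\[
\|\nu(c)-\nu(c')\|_1\le\|m_c-m_{c'}\|_1
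\le\|\mu-\mu'\|_1+\sum_x\mu'(x)\|h(x)-h'(x)\|_1\le d(c,c').
\]
In \eqref{eq:agg}, changing the weights from $m_c$ to $m_{c'}$ therefore changes $r$ by at most
$\tilde R\,d(c,c')$. Changing the arguments from $(\mu,\nu(c))$ to $(\mu',\nu(c'))$ then changes
it by at most $2L_{\tilde r}\,d(c,c')$. For $\Phi$, the two changes are at most $d(c,c')$ and
$2L_P\,d(c,c')$ in $l_1$, because each value of $P$ has norm $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $p$ be the empirical law of $N$ independent variables in a finite set $\Sc$. Then
$\operatorname{Var}p(s)\le\E p(s)/N$ for each $s$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:var}
\E\|p-\E p\|_1\le\sum_{s}\sqrt{\E p(s)/N}\le\sqrt{|\Sc|/N}.
\end{equation}
By hypothesis, the first component of $c$ is $\mu_\bx$, and $\E\nu^N=\nu(c)$. Hence
$\E\|\nu^N-\nu(c)\|_1\le\sqrt{|\Uc|/N}$. Replacing $\nu^N$ by $\nu(c)$ in $r^N$ thus costs at
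most $\delta_r$ in expectation, and leaves a variable with mean $r(c)$. This is the first bound.

Given the actions, draw the pairs $(y^j,z^j)$ independently, each from a maximal coupling of
$P(x^j,\mu_\bx,u^j,\nu^N)$ and $P(x^j,\mu_\bx,u^j,\nu(c))$. The conditional probability of
$y^j\ne z^j$ is half the $l_1$ distance between these laws, so
\[
\E\|\mu_\by-\mu_\bz\|_1\le\frac2N\sum_j\mathbb{P}(y^j\ne z^j)
\le L_P\,\E\|\nu^N-\nu(c)\|_1\le L_P\sqrt{|\Uc|/N}.
\]
Given the actions, the $z^j$ are independent and the law of $z^j$ depends only on $u^j$. Since
the $u^j$ are independent, so are the $z^j$. Also $\E\mu_\bz=\Phi(c)$, so \eqref{eq:var} gives
$\E\|\mu_\bz-\Phi(c)\|_1\le\sqrt{|\Xc|/N}$. Adding the last two estimates proves the second
bound.
\end{proof}

\end{document}
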